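\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{Records for Stationary Gaussian Sequences:\\
Short Proofs and a Corrected Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a stationary Gaussian sequence with nonsingular covariance matrices, Falk,
Khorrami and Padoan determined the laws of the second record time, of the first
record increment, and of two consecutive or non-consecutive records. We prove
these theorems and their multivariate extension by applying one linear regression
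to differences of the observations, and we correct some of the printed formulas.
A short stationarity argument replaces their second-moment estimate and removes
their asymptotic conditions on the correlations. We also show that both assertions
of their limit theorem for sequences with extremal index $\theta$ are false as
stated. A corrected version is proved for continuous margins, under uniform mixing
in reversed time and the existence of limiting local record probabilities.

\medskip\noindent
\emph{Keywords:} closed skew-normal distribution, extremal index, Gaussian
sequence, orthant probability, record.
\end{abstract}

\section{Introduction}

Let $\{X_n,n\ge1\}$ be a strictly stationary sequence with marginal distribution
function (df) $F$. Put $M_{i:j}:=\max(X_i,\dots,X_j)$ and $M_n:=M_{1:n}$, an empty
maximum being $-\infty$. We write $R_n:=\ind(X_n>M_{n-1})$ for the indicator of a
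record at time $n$, and $T(k)$ for the time of the $k$-th record. For random
vectors, maxima and inequalities are read componentwise, and the same definition
gives the indicator $R_n^{\mathrm{CR}}$ of a \emph{complete record}.

The theory for independent observations is classical (Arnold et al.\ 1998). Exact
formulas for dependent Gaussian observations were given by Falk, Khorrami and
Padoan (2018), FKP for short. The theorems in the section which they designate as
their main results are Theorems 2.4, 2.8 and 2.9, and their Theorem 3.3 extends the
last of these to complete records. Our numbering and comparisons refer to that
arXiv text. We have not examined the proofs in the journal version (Falk et al.\
2020), whose abstract announces only the univariate Gaussian and Gaussian copula
results.

First we prove the three main theorems. FKP condition on the record values,
integrate, recognize a closed skew-normal density and then transform it. We never
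condition on a value. A record event prescribes the signs of some differences
$X_i-X_k$, these differences are Gaussian, and one regression puts the answer in
closed skew-normal form. The one point that is not finite-dimensional is that
$T(2)<\infty$ almost surely. FKP treat it by a long second-moment estimate, under
conditions on the correlations. We deduce it from stationarity and the absence of
ties. Apart from these two short lemmas, only elementary set identities are needed.

The ingredients are not new. Order patterns of Gaussian series are computed through
differences by Bandt and Shiha (2007), among others. Skew-normal laws as Gaussian
laws under selection are treated by Arellano-Valle et al.\ (2006). The stationarity
argument is a variant of Poincar\'e recurrence. The set identities in
Section~\ref{sec:gauss} already appear in FKP, in part as decompositions of
integrals. Our contribution is to show that nothing else is required.

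Next we turn to the remaining theorem of FKP, Theorem 2.11, which asserts that
$n\Pr(R_n=1)\to1/\theta$ for a sequence with extremal index $\theta$, and
identifies the limit law of the record value. We cannot prove it as stated, because
it is false. We give counterexamples to both assertions and prove a corrected
statement under additional assumptions. The closest earlier work is that of Basrak
et al.\ (2018), who obtain a compound Poisson limit for the record times of
regularly varying sequences, and that of Godr\`eche and Luck (2020). The latter
find, by exact and heuristic calculations, the limit $3/2$ for moving sums of two
heavy-tailed variables. As $\theta=1/2$ there, this already speaks against the
value $1/\theta$.

Section~\ref{sec:prelim} contains the two lemmas and Section~\ref{sec:gauss} the
main theorems. Section~\ref{sec:asymp}, on which nothing else depends, deals with
the limit theorem. Complete records are treated in Section~\ref{sec:multi}.

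\section{Univariate Case}

\subsection{Notation and two preliminary results}\label{sec:prelim}

We denote by $\Phi_q(\cdot;C)$ the df of $N_q(0,C)$, with $\Phi_0:=1$. Let
$U\sim N_m(0,\Omega)$ and $V\sim N_q(0,S)$ be independent. The \emph{closed
skew-normal} df with location zero is defined, as in FKP, by
\[
\Psi_{m,q}(x;\Omega,\Delta,\mu,S):=\Pr(U\le x\mid \Delta U+V>\mu).
\]

\begin{lemma}\label{lem:reg}
Let $(W,U)$ be a nondegenerate centred Gaussian vector in $\R^q\times\R^m$. Set
$\Gamma=\cov(W)$, $\Omega=\cov(U)$, $\Delta=-\cov(W,U)\Omega^{-1}$ and
$S=\Gamma-\Delta\Omega\Delta^\top$. Then, for all $w$ and $x$,
\[
\Pr(W<w,\,U\le x)=\Phi_q(w;\Gamma)\,\Psi_{m,q}(x;\Omega,\Delta,-w,S).
\]
\end{lemma}

\begin{proof}
The vector $V:=-W-\Delta U$ is uncorrelated with $U$, hence independent of it, and
its covariance matrix is $S$. The event $\{W<w\}$ is $\{\Delta U+V>-w\}$.
\end{proof}

If $D$ is a matrix with $k$ linearly independent rows, the lemma applied to
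$(W,DU)$ reads
\begin{equation}\label{eq:D}
\Pr(W<0,\,DU\le y)=\Phi_q(0;\Gamma)\,\Psi_{k,q}(y;\calL(D)),
\end{equation}
where $\calL(D):=(\Omega_D,\Delta_D,0,\Gamma-\Delta_D\Omega_D\Delta_D^\top)$,
$\Omega_D:=D\Omega D^\top$ and $\Delta_D:=\Delta\Omega D^\top\Omega_D^{-1}$.

\begin{lemma}\label{lem:rec}
A strictly stationary real sequence with $\Pr(X_i=X_k)=0$ for all $i\ne k$ has
infinitely many records almost surely.
\end{lemma}

\begin{proof}
The variables $L_k:=\sup_{i\ge k}X_i\in(-\infty,\infty]$ are nonincreasing in $k$
and identically distributed, so almost surely they all equal $L_1$. The events
$\{X_k=L_k\}$, $k\ge1$, are therefore almost surely disjoint, since there are no
ties. By stationarity they have a common probability, which must be zero. Thus
$L_1$ is almost surely not attained, and $M_n$ increases infinitely often.
\end{proof}

\subsection{Records of univariate Gaussian sequences}\label{sec:gauss}

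In this section $\{X_n,n\ge1\}$ is a stationary Gaussian sequence with zero means,
unit variances and correlations $\rho_{i,k}$. Its covariance matrices $\Sigma$ are
positive definite, as is the convention in FKP. We call it an SSG sequence.
Identities between events are understood up to null sets.

Given $\calI\subset\{1,\dots,n\}$ and a map $\tau$ from its complement $\calI^c$
to $\calI$, put
\begin{equation}\label{eq:W}
U:=X_{\calI},\qquad W_i:=(X_i-X_{\tau(i)})/s_i,\qquad
s_i^2:=\var(X_i\mid U),\qquad i\in\calI^c.
\end{equation}
The vector $(W,U)$ is an invertible linear image of $(X_1,\dots,X_n)$. The scale
factors $s_i$ serve only to reproduce the matrices of FKP. Indeed, let
$s=\operatorname{diag}(s_i)$ and let $B$ be the zero-one matrix with
$(BU)_i=X_{\tau(i)}$. Then $\Omega=\Sigma_{\calI,\calI}$ and
$\cov(W,U)=s^{-1}(\Sigma_{\calI^c,\calI}-B\Omega)$, so in Lemma~\ref{lem:reg}
\begin{equation}\label{eq:par}
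\Delta=\varrho:=s^{-1}(B-\Sigma_{\calI^c,\calI}\Omega^{-1}),\qquad
\Gamma=S+\varrho\,\Omega\varrho^\top .
\end{equation}
Here $S$, the covariance matrix of
$-V=s^{-1}(X_{\calI^c}-\Sigma_{\calI^c,\calI}\Omega^{-1}U)$, is the partial
correlation matrix of $X_{\calI^c}$ given $X_\calI$.

For $\calI=\{j\}$ we write $\Gamma_{j,n}$ for $\Gamma$. In this case
$s_i=(1-\rho_{i,j}^2)^{1/2}$, $\varrho_i=(1-\rho_{i,j})/s_i$, and the entries of
$\Gamma_{j,n}$ are $(1+\rho_{i,k}-\rho_{i,j}-\rho_{k,j})/(s_is_k)$. For $j<n$ we
also set $\mu_{j,n}:=(0,\dots,0,1/s_n)^\top\in\R^{n-1}$.

We begin with the second record (Theorem 2.4 in FKP). No condition on the limiting
behaviour of the correlations is imposed.

\begin{theorem}\label{thm:second}
For an SSG sequence, $T(2)<\infty$ almost surely, and for $n\ge2$ and $x>0$,
\begin{align*}
\Pr(T(2)=n)&=\Phi_{n-2}(0;\Gamma_{1,n-1})-\Phi_{n-1}(0;\Gamma_{1,n}),\\
\Pr(X_{T(2)}-X_1\le x)&=\sum_{n\ge2}
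\bigl\{\Phi_{n-1}(x\mu_{1,n};\Gamma_{1,n})-\Phi_{n-1}(0;\Gamma_{1,n})\bigr\}.
\end{align*}
In particular, $\Pr(T(2)=2)=1/2$.
\end{theorem}

\begin{proof}
Finiteness follows from Lemma~\ref{lem:rec}. With $\calI=\{1\}$ we have
\begin{align*}
\{T(2)=n\}&=\{W_i<0,\ 1<i<n\}\setminus\{W<0\},\\
\{T(2)=n,\ X_n-X_1\le x\}&=\{W<x\mu_{1,n}\}\setminus\{W<0\}.
\end{align*}
In each line the event removed is contained in the other one. Take probabilities,
and sum the second line over $n$.
\end{proof}

The next two results concern records at times $1\le j<n$. For $x_1,x_2\in\R$ we put
\[
a:=\min(x_1,x_2),\qquad b:=x_2 .
\]
Two records satisfy $X_j<X_n$, so for them the conditions
$X_j\le x_1,\,X_n\le x_2$ are equivalent to $X_j\le a,\,X_n\le b$. We first take
the records to be consecutive (Theorem 2.8 in FKP).

\begin{theorem}\label{thm:cons}
For an SSG sequence, let $C:=\{R_j=R_n=1,\ R_i=0\text{ for }j<i<n\}$. Let
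$\varrho$ and $S$ correspond to $\calI=\{j\}$, and put $\mu=\mu_{j,n}$,
$\tilde\varrho=\varrho-\mu$ and $\tilde\Gamma=S+\tilde\varrho\tilde\varrho^\top$.
Then
\[
\Pr(C)=\Phi_{n-2}(0;\Gamma_{j,n-1})-\Phi_{n-1}(0;\Gamma_{j,n}),
\]
and $\Pr(X_j\le x_1,X_n\le x_2\mid C)$ equals
\[
\frac{\Phi_{n-1}(b\mu;\tilde\Gamma)\,\Psi_{1,n-1}(a;1,\tilde\varrho,-b\mu,S)
-\Phi_{n-1}(0;\Gamma_{j,n})\,\Psi_{1,n-1}(a;1,\varrho,0,S)}{\Pr(C)}.
\]
\end{theorem}

\begin{proof}
We have $C=\{W_i<0,\ i<n,\ i\ne j\}\setminus\{W<0\}$, which gives $\Pr(C)$. Let
$\tilde W:=W+\mu X_j$, that is, replace the last coordinate of $W$ by $X_n/s_n$.
Since $a\le b$,
\[
C\cap\{X_j\le a,\,X_n\le b\}
=\{\tilde W<b\mu,\ X_j\le a\}\setminus\{W<0,\ X_j\le a\},
\]
and the event removed is again contained in the other one. Apply
Lemma~\ref{lem:reg} to both. Passing from $W$ to $\tilde W$ changes $\Delta$ from
$\varrho$ to $\varrho-\mu$ and leaves $V$, hence $S$, unchanged.
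\end{proof}

Further records between $j$ and $n$ are now allowed (Theorem 2.9 in FKP).

\begin{theorem}\label{thm:joint}
For an SSG sequence, take $\calI=\{j,n\}$ in \eqref{eq:W} and \eqref{eq:par}, with
$\tau(i)=j$ for $i<j$ and $\tau(i)=n$ for $j<i<n$. Put $e=(1,-1)^\top$ and
\[
\tilde\Omega=\begin{pmatrix}\Gamma&-\varrho\,\Omega e\\
-(\varrho\,\Omega e)^\top&2(1-\rho_{j,n})\end{pmatrix},\qquad
D=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.
\]
Then $\Pr(R_j=R_n=1)=\Phi_{n-1}(0;\tilde\Omega)$, and
$\Pr(X_j\le x_1,X_n\le x_2\mid R_j=R_n=1)$ equals
\[
\frac{\Phi_{n-2}(0;\Gamma)}{\Phi_{n-1}(0;\tilde\Omega)}
\Bigl\{\Psi_{2,n-2}(a,b;\calL(I_2))-\Psi_{2,n-2}(a,a;\calL(I_2))
+\Psi_{2,n-2}(0,a;\calL(D))\Bigr\},
\]
where $\calL(I_2)=(\Omega,\varrho,0,S)$.
\end{theorem}

\begin{proof}
We have $\{R_j=R_n=1\}=\{W<0,\ e^\top U<0\}$, and $\tilde\Omega$ is the covariance
matrix of $(W,e^\top U)$. For real $u,v$ and $a\le b$, the cases $v\le a$ and $v>a$
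show that
\begin{equation}\label{eq:split}
\begin{split}
\ind(u<v,\,u\le a,\,v\le b)={}&\ind(u\le a,\,v\le b)-\ind(u\le a,\,v\le a)\\
&+\ind(u-v<0,\,v\le a).
\end{split}
\end{equation}
Put $(u,v)=U$, multiply by $\ind(W<0)$, take expectations and use \eqref{eq:D}.
\end{proof}

\begin{rem}
Apart from misprinted subscripts, these are the formulas of FKP with the following
changes.
\begin{enumerate}
\item In Theorem~\ref{thm:second}, the nonzero entry of $x\mu_{1,n}$ is the one
belonging to $X_n$. FKP list it first.
\item For $x_1>x_2$, the joint dfs are evaluated at $(x_2,x_2)$. Their statements
have $(x_1,x_1)$.
\item The off-diagonal blocks of $\tilde\Omega$ carry a minus sign. For independent
variables with $j=2$ and $n=3$, this gives correlation $-1/2$ and the correct
probability $1/6$. The printed sign gives $1/3$.
\end{enumerate}
\end{rem}

\begin{rem}
With $\calI=\{n\}$ we have $\{R_n=1\}=\{W<0\}$, so Proposition 2.1 of FKP is
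Lemma~\ref{lem:reg} with $w=0$. By Lemma~\ref{lem:rec}, every SSG sequence has
infinitely many records. Hence the case of their Proposition 2.6 with expected
number two never occurs. Finally, record events are invariant under increasing
transformations, so their probabilities carry over to Gaussian copulas with a
continuous margin.
\end{rem}

\subsection{Asymptotic results for stationary sequences}\label{sec:asymp}

A stationary sequence has \emph{extremal index} $\theta\in(0,1]$ if
$\Pr(M_n\le u_n)\to e^{-\theta t}$ whenever $n(1-F(u_n))\to t>0$. Condition
$D(u_n)$ asks that the events $\{\max_{i\in I}X_i\le u_n\}$ and
$\{\max_{i\in J}X_i\le u_n\}$ be asymptotically independent, uniformly over sets
$I,J\subset\{1,\dots,n\}$ separated by some $l_n=o(n)$; see Leadbetter et al.\
(1983, Ch.~3). FKP assume both, and also that $F$ is in the domain of attraction of
an extreme-value df $G_\gamma$. Their Theorem 2.11 asserts that
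$n\Pr(R_n=1)\to1/\theta$ and that, for some $a_n>0$ and $b_n$,
\begin{equation}\label{eq:claim}
\Pr(X_n\le a_nx+b_n\mid R_n=1)\to G_\gamma(x)^\theta,\qquad x\in\R.
\end{equation}
Their proof replaces conditioning on $X_n=u_n$ by conditioning on $X_n\le u_n$, and
it takes a limit under an integral without a dominating function. The following
examples satisfy all their assumptions.

\begin{example}\label{ex:mm}
Let $Y_0,Y_1,\dots$ be independent with df $e^{-1/x}$, $x>0$, and let $0<c<1$. The
moving maxima
\[
X_n=\max(Y_n,cY_{n-1}),\qquad X_n'=\max(cY_n,Y_{n-1})
\]
are $1$-dependent. Both have $F(x)=e^{-(1+c)/x}$ and
$\Pr(M_n\le x)=e^{-(n+c)/x}$, so $\theta=1/(1+c)$. For $n\ge2$, $X_n$ is a record
exactly when $Y_n$ is the largest of $cY_0,Y_1,\dots,Y_n$. Likewise, $X_n'$ is a
record exactly when $Y_{n-1}$ or $cY_n$ is the largest of
$Y_0,\dots,Y_{n-1},cY_n$. The reciprocals of these variables are independent and
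exponential, so the two record probabilities are $1/(n+c)$ and $(1+c)/(n+c)$. For
the first sequence, therefore, $n\Pr(R_n=1)\to1\ne1/\theta$.
\end{example}

Both assertions can fail even when $\theta=1$. Regenerative constructions like the
next one are a familiar source of counterexamples (Smith 1988).

\begin{example}\label{ex:chain}
Put $\pi_k=(k+1)^{-1/2}-(k+2)^{-1/2}$, $k\ge0$. Let $\{K_n\}$ be the Markov chain
that moves from $k\ge1$ to $k-1$, and from $0$ to $k\ge0$ with probability
$(\pi_k-\pi_{k+1})/\pi_0>0$. It is irreducible and aperiodic, with invariant law
$\pi$, from which we start it. Let $X_n=\xi_n-K_n$, where the $\xi_n$ are uniform
on $(0,1)$, independent of each other and of the chain. Then $1-F(1-v)=\pi_0v$ for
$0<v<1$, so $F$ is in a Weibull domain of attraction.

For $I\subset\{1,\dots,n\}$ let $N_I:=\#\{i\in I:K_i=0\}$. Since
$\Pr(K_{1+h}=0\mid K_1=0)\to\pi_0$, we have $\var(N_I)=o(n^2)$ uniformly in $I$.
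Hence
\[
\Pr\Bigl(\max_{i\in I}X_i\le1-t/n\Bigr)=\E(1-t/n)^{N_I}=e^{-\pi_0t|I|/n}+o(1)
\]
uniformly in $I$ and bounded $t\ge0$. This gives $D(u_n)$ and $\theta=1$.

On $\{K_1\ge n\}$, which has probability $(n+1)^{-1/2}$, we have
$X_1<\dots<X_n=\xi_n-K_1+n-1$. On $\{K_1<n\}$, a record at time $n$ means that
$K_n=0$ and that $\xi_n$ is the largest of $N_n:=N_{\{1,\dots,n\}}$ uniform
variables. This has probability $\varepsilon_n=\E\{\ind(K_n=0)/N_n\}$, with
$0/0:=0$. By stationarity $\varepsilon_n$ is nonincreasing, so
\[
n\varepsilon_n\le\E\sum_{i\le n}\ind(K_i=0)/N_i\le1+\log n .
\]
It follows that
\[
\Pr(R_n=1)\sim n^{-1/2},\qquad
\Pr(X_n\le-ny\mid R_n=1)\to(1+y)^{-1/2},\quad y\ge0.
\]
This limit law has a polynomial left tail, which no $G_\gamma^\theta$ has. By the
convergence of types theorem, \eqref{eq:claim} fails for every choice of $a_n$ and
$b_n$.
\end{example}

Additional assumptions are thus unavoidable. We use the coefficient of uniform
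mixing in reversed time,
\[
\varphi(l):=\sup|\Pr(A\mid B)-\Pr(A)|,
\]
the supremum being over $k\ge1$, $A\in\sigma(X_i,i\le k)$ and
$B\in\sigma(X_i,i\ge k+l)$ with $\Pr(B)>0$. For an $m$-dependent sequence,
$\varphi(m+1)=0$. The proof below uses standard blocking, and the bound
$\kappa\ge\theta$ uses the decomposition by first exceedance (cf.\ O'Brien 1987).

\begin{theorem}\label{thm:limit}
Let $\{X_n,n\ge1\}$ be strictly stationary, with continuous $F$, extremal index
$\theta\in(0,1]$ and $\varphi(l)\to0$. Suppose that
$\kappa_l:=\lim_{F(u)\uparrow1}\Pr(R_l=1\mid X_l>u)$ exists for every $l$. Then
$\kappa_l$ decreases to some $\kappa\in[\theta,1]$, and
\[
n\Pr(R_n=1)\to\kappa/\theta .
\]
If also $F^n(a_nx+b_n)\to G_\gamma(x)$ for all $x$, then \eqref{eq:claim} holds
with these constants.
\end{theorem}

\begin{proof}
Replacing $X_i$ by $F(X_i)$ changes the record events only by null sets, so we take
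the margins to be uniform. Put $Z_n:=n(1-X_n)$ and $H_k(y):=\Pr(M_k<y)$.

Stationarity shows that $\kappa_l$ is nonincreasing in $l$, and so is
$d_l:=\Pr(M_{l-1}\le u<X_l)$. Hence
\[
\Pr(M_n>u)=\sum_{i\le n}d_i\le l(1-u)+nd_l\le l(1-u)+n\Pr(R_l=1,X_l>u).
\]
With $u=1-t/n$ and $n\to\infty$ this gives $1-e^{-\theta t}\le t\kappa_l$. Letting
$t\downarrow0$ we get $\kappa_l\ge\theta$.

Let $M$ be the maximum of a block of $r$ consecutive variables ending at time
$k\le n-l$. Then, almost surely,
\begin{equation}\label{eq:mix}
|\Pr(M<X_n\mid X_i,\,i\ge k+l)-H_r(X_n)|\le\varphi(l).
\end{equation}
Indeed, with a rational level $y$ in place of $X_n$ this follows from the
definition of $\varphi$. By left continuity it holds for all $y$ at once, and we
may put $y=X_n$.

Fix $t>0$ and $l$, and define a measure by
$\nu_n(ds):=n\Pr(X_n>M_{n-l+1:n-1},\,Z_n\in ds)$. The probability that $Z_n<t$ and
$M_{n-2l+2:n-l}\ge X_n$ is at most $(t/n)(lt/n+\varphi(l))$. Discarding this block
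and applying \eqref{eq:mix} to $M_{n-2l+1}$, we obtain
\[
\Bigl|n\Pr(R_n=1,Z_n<t)-\int_{[0,t)}H_{n-2l+1}(1-s/n)\,\nu_n(ds)\Bigr|
\le t\,(2\varphi(l)+lt/n).
\]
The integrand is monotone and tends to $e^{-\theta s}$, hence uniformly on $[0,t]$.
Moreover $\nu_n[0,s)=s\Pr(R_l=1\mid X_l>1-s/n)\to\kappa_ls$. Letting $n\to\infty$
and then $l\to\infty$ gives
\begin{equation}\label{eq:local}
n\Pr(R_n=1,Z_n<t)\to\kappa\,(1-e^{-\theta t})/\theta .
\end{equation}

To control large $Z_n$, fix $l$ with $\varphi(l)\le1/4$. Choose $t_0$ and $r_0$
such that $H_r(1-t_0/r)\le1/4$ for $r\ge r_0$, and put $A=\max(t_0,r_0)$. Then
$H_r(1-v)\le1/4$ whenever $0<v<1$ and $rv\ge A$. The set $\{1,\dots,n\}$ contains
$\lfloor n/(r+l)\rfloor$ blocks of length $r$, each followed by a gap of length
$l$. Applying \eqref{eq:mix} to these blocks from left to right gives, almost
surely for all $r$,
\[
\Pr(R_n=1\mid X_n)\le(H_r(X_n)+\varphi(l))^{\lfloor n/(r+l)\rfloor}.
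\]
For $r=\lceil A/(1-X_n)\rceil$ the right side is at most $2^{1-\delta Z_n}$, where
$\delta=1/(A+l+1)$. Therefore
$n\Pr(R_n=1,Z_n\ge t)\le\int_t^\infty2^{1-\delta s}\,ds$ for all $n$.

Together with \eqref{eq:local}, this shows that $n\Pr(R_n=1)\to\kappa/\theta$ and
that $\Pr(Z_n\ge t\mid R_n=1)\to e^{-\theta t}$. On the original scale,
$\{X_n\le a_nx+b_n\}$ is the event $\{Z_n\ge n(1-F(a_nx+b_n))\}$, and this
threshold tends to $-\log G_\gamma(x)$. This proves \eqref{eq:claim}.
\end{proof}

Under these assumptions the limit $\kappa/\theta$ lies in $[1,1/\theta]$, and the
constant given by FKP is correct if and only if $\kappa=1$. The two sequences in
Example~\ref{ex:mm} realize the two endpoints.

\section{Complete records of multivariate Gaussian sequences}\label{sec:multi}

Let $\{X_n,n\ge1\}$ be a centred Gaussian sequence in $\R^d$ with positive definite
covariance matrices. Stationarity is not needed here. Fix $j<n$ and take $\calI$
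and $\tau$ as in Theorem~\ref{thm:joint}. Define $U=(X_j,X_n)\in\R^{2d}$ and
$W\in\R^q$, $q=d(n-2)$, by applying \eqref{eq:W} to each coordinate. The
expressions in \eqref{eq:par} remain valid.

For $x_1,x_2\in\R^d$, let $a=\min(x_1,x_2)$ and $b=x_2$. For disjoint sets
$J,K\subset\{1,\dots,d\}$, let $P_J$ be the diagonal matrix with ones exactly at
the positions in $J$, and put
\[
D_0=\begin{pmatrix}I_d&-I_d\end{pmatrix},\qquad
D_J=\begin{pmatrix}I_d&-P_J\\0&I_d\end{pmatrix},\qquad
y_{J,K}=\begin{pmatrix}a-P_Ja\\ b-P_{J\cup K}(b-a)\end{pmatrix}.
\]
The following is the corrected form of Theorem 3.3 in FKP.

\begin{theorem}\label{thm:multi}
For such a sequence, the event $C:=\{R_j^{\mathrm{CR}}=R_n^{\mathrm{CR}}=1\}$
satisfies
\begin{align*}
\Pr(C)&=\Phi_q(0;\Gamma)\,\Psi_{d,q}(0;\calL(D_0)),\\
\Pr(X_j\le x_1,X_n\le x_2\mid C)&=
\frac{\sum_{J\cap K=\emptyset}(-1)^{|K|}\,\Psi_{2d,q}(y_{J,K};\calL(D_J))}
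{\Psi_{d,q}(0;\calL(D_0))}.
\end{align*}
\end{theorem}

\begin{proof}
Since $C=\{W<0,\ D_0U<0\}$, the first formula is \eqref{eq:D}. Write
\eqref{eq:split} for each of the $d$ coordinates of $(X_j,X_n)$ and multiply these
identities. In expanding the product, let $K$ and $J$ be the sets of coordinates
where the second and the third term are chosen, respectively. Almost surely,
\[
\ind(X_j<X_n,\ X_j\le a,\ X_n\le b)
=\sum_{J\cap K=\emptyset}(-1)^{|K|}\,\ind(D_JU\le y_{J,K}).
\]
Multiply by $\ind(W<0)$, take expectations and use \eqref{eq:D}.
\end{proof}

\begin{rem}
For each $J$, the sum printed in FKP has only two terms, of opposite signs. It
vanishes whenever $x_1=x_2$, so it cannot be the required df. They also take $S$ as
the last parameter of $\calL(D_0)$, a simplification which is valid for invertible
$D$ but not in general for $D_0$.

If a singular covariance matrix is accepted in the answer, the sum can be avoided
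altogether. The description of $C$ in the proof gives at once
\[
\Pr(C,\,X_j\le x_1,\,X_n\le x_2)
=\Phi_{d(n+1)}\bigl((0,0,x_1,x_2);\cov(W,D_0U,U)\bigr),
\]
where $\cov(W,D_0U,U)$ is the covariance matrix of the stacked vector.
\end{rem}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Arellano-Valle, R. B., M. D. Branco, and M. G. Genton (2006). A unified view
on skewed distributions arising from selections. \emph{Canad. J. Statist.} 34,
581--601.
\item Arnold, B. C., N. Balakrishnan, and H. N. Nagaraja (1998). \emph{Records}.
New York: Wiley.
\item Bandt, C. and F. Shiha (2007). Order patterns in time series. \emph{J. Time
Ser. Anal.} 28, 646--665.
\item Basrak, B., H. Planini\'c, and P. Soulier (2018). An invariance principle for
sums and record times of regularly varying stationary sequences. \emph{Probab.
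Theory Related Fields} 172, 869--914.
\item Falk, M., A. Khorrami, and S. A. Padoan (2018). Records for some stationary
dependent sequences. arXiv:1807.00337.
\item Falk, M., A. Khorrami Chokami, and S. A. Padoan (2020). Records for
time-dependent stationary Gaussian sequences. \emph{J. Appl. Probab.} 57, 78--96.
\item Godr\`eche, C. and J.-M. Luck (2020). Records for the moving average of a
time series. \emph{J. Stat. Mech.}; arXiv:1907.07598.
\item Leadbetter, M. R., G. Lindgren, and H. Rootz\'en (1983). \emph{Extremes and
Related Properties of Random Sequences and Processes}. New York: Springer.
\item O'Brien, G. L. (1987). Extreme values for stationary and Markov sequences.
\emph{Ann. Probab.} 15, 281--291.
\item Smith, R. L. (1988). A counterexample concerning the extremal index.
\emph{Adv. Appl. Probab.} 20, 681--683.
\end{list}

\end{document}
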